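\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\otilde}{\widetilde{O}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\wgt}{\mathrm{wt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tally}{\textsc{Tally}}
\newcommand{\Race}{\textsc{Race}}
\newcommand{\Full}{\textsc{Full}}
\newcommand{\Head}{\textsc{Head}}
\newcommand{\Tail}{\textsc{Tail}}
\newcommand{\Deg}{\textsc{Deg}}
\newcommand{\List}{\textsc{List}}

\title{Faster Sublinear Approximations for the Degree Distribution,\\
and Nearly Matching Lower Bounds}
\author{Claude}
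\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eden, Jain, Pinar, Ron, and Seshadhri showed how to approximate the degree
distribution of a graph at all scales, given two parameters called the
$h$-index and the $z$-index. On a graph with $n$ vertices and $m$ edges, their
algorithm makes $\otilde(n/h+m/z^2)$ vertex, neighbor, and degree queries, or
$\otilde(m/z)$ queries when degrees are hidden.

Given the same parameters, we improve the bound for hidden degrees to
\[
\otilde\Big(\frac{\sqrt{nm}}{\max(h,z)}+\frac{m}{\max(h,z^{4/3})}\Big).
\]
For constant accuracy this is optimal up to a factor $2^{O(\sqrt{\log n})}$,
under conditions on $(n,m,h,z)$ that exceed the necessary ones only by constant
and logarithmic factors. For sparse graphs with a power law of exponent
$\gamma>2$, the complexity drops from $n^{1-1/(2\gamma-2)}$ to $n^{1-1/\gamma}$.

With degree queries, we show under the same conditions that $n/h+m/z^2$ is
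tight in the worst case, and we then go beyond the worst case. We give an
algorithm that knows only $n$ and, on \emph{every} graph, is within a factor
$\mathrm{poly}(\eps^{-1}\log n)$ of every algorithm that works on all graphs at
the finer accuracy $\Theta(\eps/\log n)$. When $h\le\sqrt n$, the two
accuracies can be taken equal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The degree distribution is usually among the first things measured about a
large network. It is hard to obtain from a small sample. Most vertices have low
degree, while the shape of the tail is determined by a few vertices that
uniform sampling will miss. Crawling finds those vertices, but with unknown
bias.

Eden, Jain, Pinar, Ron, and Seshadhri~\cite{EJPRS} gave an algorithm, SADDLES,
that is provably accurate at all scales and is sublinear when the tail is
heavy. Bishnu, Chanda, and Mishra~\cite{BCM} later proved tight bounds in terms
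of the $h$-index, in a stronger model that supplies uniform random edges. To
our knowledge, the bounds of SADDLES have not been improved in either of the
two models for which they were proved. This paper is about the following
question.

\emph{How many queries does it really take to approximate the degree
distribution, and how much does it matter whether degrees can be queried?}

\subsection{Problem description}\label{sec:problem}

The input $G$ is a simple graph with $n$ vertices, $m$ edges, and no isolated
vertex. All algorithms know $n$. For real $x>0$, let $N(x)$ be the number of
vertices of degree at least $x$. The sequence $\{N(d)\}$ is the
\emph{complementary cumulative degree histogram}, or ccdh. Throughout,
$0<\eps\le1/4$, and $\otilde(\cdot)$ hides factors polynomial in
$\eps^{-1}\log n$.

\begin{definition}[\cite{EJPRS}]\label{def:approx}
A sequence $\{\tN(d)\}$ is an \emph{$(\eps,\eps)$-estimate} if
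\[
(1-\eps)N((1+\eps)d)\le\tN(d)\le(1+\eps)N((1-\eps)d)
\qquad\text{for all integers } d\ge1.
\]
\end{definition}

\paragraph{The query models.}
We use the two models of~\cite{EJPRS}. In both, a query can refer only to a
vertex returned by an earlier query.
\begin{itemize}
\item \textbf{The Standard Model (SM).} One can ask for a uniform random
vertex, a uniform random neighbor of a vertex, or the degree of a vertex.
\item \textbf{The Hidden Degrees Model (HDM).} Only the first two kinds of
query are available.
\end{itemize}
An algorithm is \emph{valid} on a class of graphs if, on each of them, it
outputs an $(\eps,\eps)$-estimate with probability at least $2/3$. Its
\emph{cost} on $G$ is the least integer $q\ge1$ such that it halts within $q$
queries with probability at least $9/10$. By Markov's inequality, the cost is
at most one plus ten times the expected number of queries.

\subsection{Our contributions}

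\begin{itemize}
\item \textbf{A faster algorithm for hidden degrees.} Our algorithm \Tally{}
is never worse than SADDLES in the HDM, up to the factors hidden by
$\otilde(\cdot)$. It is polynomially better on a wide range of inputs,
including sparse power laws of any exponent above $2$.
\item \textbf{An algorithm that adapts to each graph.} Our SM algorithm
\Race{} needs no knowledge of $m$ or of the indices. Its cost is bounded by an
explicit function of the degree sequence. Apart from a change in the accuracy
parameter, the same function is a lower bound on each individual graph, for
algorithms that are valid on all graphs.
\item \textbf{Lower bounds in terms of both indices.} For the parameter range
of Definition~\ref{def:adm} and constant $\eps$, we determine the worst-case
complexity up to polylogarithmic factors in the SM, and up to
$2^{O(\sqrt{\log n})}$ in the HDM.
\end{itemize}
The results are theoretical. We have not optimized the powers of $\eps^{-1}$
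and $\log n$, which are larger than those of SADDLES.

\subsection{Theoretical results in detail}\label{sec:results}

\begin{definition}[\cite{EJPRS}]
The \emph{$h$-index} is the largest integer $d$ with $N(d)\ge d$. The
\emph{$z$-index} is the minimum of $\sqrt{dN(d)}$ over integers $d\ge1$ with
$N(d)>0$.
\end{definition}

The main theorem of~\cite{EJPRS} gives cost $\otilde(n/h+m/z^2)$ in the SM and
$\otilde(m/z)$ in the HDM. The sample sizes of SADDLES are set using $h$, $z$,
and $m$. Our first result improves the HDM bound.

\begin{theorem}\label{thm:hdm}
Given lower bounds $h,z\ge1$ on the two indices, the HDM algorithm \Tally{}
outputs an $(\eps,\eps)$-estimate with probability at least $1-1/n$, at cost
\[
\otilde\Big(\frac{\sqrt{nm}}{\max(h,z)}+\frac{m}{\max(h,z^{4/3})}\Big).
\]
If no bounds are given, the same guarantee can be had in the HDM at cost
$\otilde(m/h)$, where $h$ is the true $h$-index.
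\end{theorem}

Since $n\le2m$, the displayed bound is at most both $\otilde(m/z)$ and
$\otilde(m/h)$. It can be much smaller than either. For $m=n^{5/4}$ and
$h=z=n^{3/8}$, it is $\otilde(n^{3/4})$ rather than $\otilde(n^{7/8})$.

For a second example, let the average degree be bounded, and let
$N(d)\ge\lfloor\tau n/d^{\gamma-1}\rfloor$ for all $d$, with constants $\tau>0$
and $\gamma>2$. Then $h=\Omega(n^{1/\gamma})$, so the cost is
$\otilde(n^{1-1/\gamma})$. The bound in~\cite{EJPRS} is
$\otilde(n^{1-1/(2\gamma-2)})$. At $\gamma=3$ the exponent falls from $3/4$ to
$2/3$.

For the SM we need a finer parameter than the indices. Sort the degrees as
$d_{(1)}\ge\dots\ge d_{(n)}$, and define the \emph{trimmed degree sum}
$M(x)=\sum_{i>x}d_{(i)}$.

\begin{definition}\label{def:kappa}
For $0\le\eps\le1/4$, with the maximum taken over integers $d$, let
\[
\kappa_\eps(G)=\frac nh+\max_{d>h}\,
\frac{M((1+\eps)d)}{d\,\big(N((1-\eps)d)+1\big)}.
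\]
\end{definition}

This quantity is non-increasing in $\eps$. Here and below,
\[
\ell=\lceil\log_2(n+1)\rceil,\qquad \eta=\eps/(40\ell).
\]

\begin{theorem}\label{thm:sm}
Given only $n$ and $\eps$, the SM algorithm \Race{} outputs an
$(\eps,\eps)$-estimate with probability at least $1-1/n$, at cost
$\otilde(\kappa_\eta(G))\le\otilde(\kappa_0(G))$.
\end{theorem}

\begin{theorem}\label{thm:instance}
An SM algorithm that is valid on all $n$-vertex graphs has cost
$\Omega(\kappa_\eps(G))$ on every $n$-vertex graph $G$.
\end{theorem}

If $\Delta$ is the maximum degree, then $\kappa_0\le n/h+2m/z^2+2m/\Delta$. The
last term does not appear in the bound of SADDLES, which is told $z$. It is
absorbed by the second term when $N(\Delta)=O(1)$. On the other hand,
$\kappa_0$ can be far below the earlier bounds. Take a clique on
$k=\lfloor n/4\rfloor$ vertices, a star with $2k$ leaves, and a cycle on the
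remaining vertices. Both $m/z^2$ and $m/h$ are $\Omega(n)$, while
$\kappa_0=O(1)$.

Let $\OPT_\eps(G)$ be the least cost on $G$ of an SM algorithm that is valid
with accuracy $\eps$ on all $n$-vertex graphs. The algorithm may be designed
with $G$ in mind.

\begin{corollary}\label{cor:opt}
On every graph, \Race{} has cost $\otilde(\OPT_\eta(G))$. If $h\le\sqrt n$, it
has cost $\otilde(\OPT_\eps(G))$. If $m=O(n)$, cost $\otilde(\OPT_\eps(G))$ is
achieved even in the HDM, given only $n$ and $\eps$.
\end{corollary}

Finally, we consider algorithms that are promised bounds on the indices. Let
$\mathcal G(n,m,h,z)$ consist of the $n$-vertex graphs with at most $m$ edges,
$h$-index at least $h$, and $z$-index at least $z$.

\begin{definition}\label{def:adm}
Let $C$ be a sufficiently large integer constant. A tuple $(n,m,h,z)$, with
$n,m,h$ positive integers and $n\ge2$, is \emph{admissible} if
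\[
\sqrt h\le z\le h,\qquad Cn\le m\le nh,\qquad Ch^2\le m,\qquad Cz^2\log n\le n.
\]
\end{definition}

Once $h$ is replaced by $\max(h,z)$, the parameters of any graph satisfy these
conditions up to the constants and the logarithm (Claim~\ref{clm:range}).

\begin{theorem}\label{thm:promise}
Let $(n,m,h,z)$ be admissible. An algorithm that is valid on
$\mathcal G(n,m,h,z)$ has, on some graph of this class, cost at least
\begin{itemize}
\item SM: $\Omega(n/h+m/z^2)$;
\item HDM: $\Omega\big(\sqrt{nm}/h+2^{-O(\sqrt{\log n})}\,m/\max(h,z^{4/3})\big)$.
\end{itemize}
\end{theorem}

\subsection{Challenges and Main Ideas}

In the HDM, SADDLES estimates a degree $d_v$ by waiting for collisions among
about $\sqrt{d_v}$ random neighbors. This is expensive because edge samples
favor vertices of high degree. We estimate all degrees above a threshold $T$ at
once. We list the neighborhoods of about $n/T$ random vertices and count how
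often each vertex appears, at cost $m/T$. Each of the $m/z^2$ edge samples then
costs at most $\sqrt T$. The two costs balance at $T=z^{4/3}$.

The harder task is to show that this balance is forced. We hide up to $\sqrt T$
vertices of degree about $3T$ among $m/T$ decoys of degree up to about $T$.
Examining the candidates one by one is then slow. An algorithm could still
notice that the candidates, taken together, are encountered slightly too
unevenly. We prevent this by matching moments of the degrees, and we handle
adaptivity by writing the likelihood of a transcript as a product over the
candidates.

In the SM, observe that a vertex of degree at least $x$ has at least $\eta x$
neighbors outside the $(1-\eta)x$ vertices of highest degree. So we need only
follow edges out of the remaining vertices, which replaces $m$ by a trimmed
degree sum. The resulting bias can be measured locally and removed. For the
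lower bound, we merge small random groups of vertices into new vertices of high
degree, leaving all other degrees unchanged. The same trimmed sum governs how
large the groups must be.

\subsection{Related Work}

The problem, the models, and the indices come from~\cite{EJPRS}. The head and
middle estimators of \Tally{} are adapted from SADDLES, which builds on the
edge simulation technique of~\cite{ELRS,ERS}. Collision-based degree estimation
is taken from Ron and Tsur~\cite{RT}.

The closest later work is that of Bishnu, Chanda, and Mishra~\cite{BCM}, which
addresses Problem~98 of the list at sublinear.info. They give an
$\otilde(m/h)$ algorithm that uses random edge queries and degree queries. They
also prove a worst-case $\Omega(m/h)$ lower bound, with no promise on $z$.
Theorem~\ref{thm:hdm} attains their upper bound with neither kind of query, on
graphs without isolated vertices. Their tail estimator, like the streaming
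algorithm of Simpson, Seshadhri, and McGregor~\cite{SSM}, infers large degrees
from frequencies in an edge sample. We apply that idea to the neighborhoods of
a vertex sample. The fact that one vertex sample meets all large neighborhoods
in the right proportion was used for edge sampling by Eden, Mossel, and
Rubinfeld~\cite{EMR}, and both of our algorithms rely on it.

Assadi and Nguyen~\cite{AN} give optimal bounds for estimating the $h$-index.
We need only a crude version of that search. Hiding a clique is a standard
lower bound device, going back to work on the average degree~\cite{Feige,GR}.
Moment matching is a standard method for lower bounds on distribution
properties~\cite{RRSS,WY}. Recently, Fan and Shin~\cite{FS} gave advice-free
algorithms for edge counts and degree moments under random edge access, which
is a different problem in a different model.

\section{Preliminaries}\label{sec:prelim}

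We write $\Gamma(v)$ for the neighborhood of $v$, $d_v$ for its degree, and
$\Gamma(S)=\bigcup_{v\in S}\Gamma(v)$. Samples are multisets, counted with
multiplicity. We set $\lambda=\lceil c\eta^{-3}\ln n\rceil$ for a large
constant $c$. An event holds \emph{whp} if it fails with probability at most
$n^{-c'}$, where $c'$ can be made any constant by increasing $c$. In the upper
bounds we assume $\eps\ge1/n$, since otherwise $\otilde(1)$ queries reveal the
whole graph. All our union bounds are then over $\mathrm{poly}(n)$ events.

\begin{theorem}[Chernoff bounds; see~\cite{DP}]\label{thm:chernoff}
Let $X$ be a sum of independent variables with values in $[0,B]$.
\begin{itemize}
\item If $\bar\mu\ge\EX X$ and $0<\alpha\le1$, then
$\Pr[|X-\EX X|>\alpha\bar\mu]\le2\exp(-\alpha^2\bar\mu/(3B))$.
\item If $B=1$ and $y\ge\EX X$, then $\Pr[X\ge y]\le(e\,\EX X/y)^y$.
\end{itemize}
\end{theorem}

We also use a standard stopping rule (see~\cite{DKLR}). It follows by applying
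the first bound to the first $\lfloor\lambda/((1\pm\eta)p)\rfloor$ trials.

\begin{corollary}\label{cor:stop}
Run independent trials with success probability $p>0$, and let the $\lambda$th
success occur at trial $t$. Whp, $\lambda/t\in(1\pm\eta)p$.
\end{corollary}

\subsection{More on the indices}

By the definition of the $h$-index, at most $h$ vertices have degree above $h$.
The $z$-index can exceed the $h$-index: a cycle has $h=2$ and $z=\sqrt n$. We
therefore work with $H=\max(h,z)$.

\begin{claim}\label{clm:floor}
Let $h,z$ be lower bounds on the indices, and let $N(x)>0$. Then
$N(x)\ge z^2/\lceil x\rceil$. If also $\lceil x\rceil\le H$, then $N(x)\ge H$.
\end{claim}
\begin{proof}
The first part holds because $N(x)=N(\lceil x\rceil)$. It implies the second
part when $H=z$. When $H=h$, the second part follows from the monotonicity
of~$N$.
\end{proof}

\begin{claim}\label{clm:range}
The parameters of any graph satisfy $\sqrt H\le z\le H$, $\,n/2\le m\le nH$,
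$\,H^2\le2m$, and $z^2\le n$.
\end{claim}
\begin{proof}
If $N(d)>0$ then $dN(d)\ge\max(d,N(d))\ge h$, so $z^2\ge h\ge1$. Taking $d=1$
gives $z^2\le n\le2m$. The $h$ largest degrees sum to at least $h^2$. Finally,
in order of decreasing degree, every vertex has at most $h$ earlier neighbors,
so $m\le nh$.
\end{proof}

\begin{claim}\label{clm:kappa}
We have $\kappa_0\le2\kappa_\eps+2h$. In particular, $\kappa_0\le4\kappa_\eps$
when $h\le\sqrt n$.
\end{claim}
\begin{proof}
Let $d>h$ be an integer. As $d_{(i)}\le h$ for $i>h$, we have
$M(d)\le M(3d)+2dh$. Hence
\[
\frac{M(d)}{d(N(d)+1)}\le
2\cdot\frac{M((1+\eps)2d)}{2d\,(N((1-\eps)2d)+1)}+2h .
\]
If $h\le\sqrt n$, then $h\le n/h\le\kappa_\eps$.
\end{proof}

\subsection{Simulating degree queries for the HDM}

\begin{theorem}[Theorem 3.1 of~\cite{RT}, in the form used in~\cite{EJPRS}]
For any $\alpha>0$, an expected $O(\sqrt{d_v}/\alpha^2)$ neighbor queries at
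$v$ suffice to output a value in $(1\pm\alpha)d_v$ with probability more than
$2/3$.
\end{theorem}

Take $\alpha=\eta$ and boost the success probability with a median. Run
$O(\log n)$ copies of the boosted procedure in parallel, and round the first
answer to the nearest integer. As $d_v$ is an integer, rounding at most doubles
the error. Call this procedure $\Deg(v)$. Let $\List(v)$ make
$\lambda\cdot\Deg(v)$ further neighbor queries and return the vertices it sees.

\begin{corollary}\label{cor:deg}
Whp, $\Deg(v)$ returns an integer in $(1\pm2\eta)d_v$ within
$\otilde(\sqrt{d_v})$ queries, and $\List(v)$ returns $\Gamma(v)$ within
$\otilde(d_v)$ queries.
\end{corollary}

\section{The Main Results, \Tally{}, and \Race{}}\label{sec:algs}

For each model we give the algorithm, state its core bound, and derive the main
theorem from that bound. The core bounds are proved in
Section~\ref{sec:analysis}.

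\subsection{The Hidden Degrees Model}

\paragraph{Algorithm $\Tally(h,z)$.}
Let $H=\max(h,z)$ and $T=\max(h,z^{4/3})$.
\begin{enumerate}
\item Draw a sample $R_1$ of $r_1=\lceil\lambda n/T\rceil$ uniform vertices,
and call $\List$ on each. Let $\tilde d_u$ be $n/r_1$ times the number of lists
that contain $u$. Call $u$ \emph{heavy} if $\tilde d_u\ge T/4$.
\item For heavy $u$, let $\hat d_u$ be the integer nearest to $\tilde d_u$. For
other $u$, let $\hat d_u=\Deg(u)$, computed when first needed and then stored.
\item Draw a fresh sample $R$ of $r=\lceil\lambda n/H\rceil$ uniform vertices,
and compute $\hat d_v$ for $v\in R$.
\item If $T>H$, let $p=H/z^2<1$ and do the following $\hat d_v$ times for each
$v\in R$. With probability $p$, query a random neighbor $u$ of $v$, compute
$\hat d_u$, and add $u$ to a multiset $Q$.
\item Output
\[
\tN(d)=
\begin{cases}
\frac nr\,|\{v\in R:\hat d_v\ge d\}| & \text{if } d\le H/2,\\[3pt]
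\frac n{rp}\sum_{u\in Q:\ \hat d_u\ge d}1/\hat d_u & \text{if } H/2<d\le T/2,\\[3pt]
|\{u\text{ heavy}:\hat d_u\ge d\}| & \text{if } d>T/2.
\end{cases}
\]
\end{enumerate}

As in~\cite{EJPRS}, we imagine that $\hat d_u$ is fixed in advance for all $u$.
Let $\Lambda$ denote the randomness of Steps 1 and 2.

\begin{definition}
$\Lambda$ is \emph{good} if the following hold.
\begin{itemize}
\item Each call $\List(v)$ in Step 1 is correct and makes $\otilde(d_v)$
queries.
\item Every vertex of degree at least $T/2$ is heavy.
\item For every $u$ we have $\hat d_u\in(1\pm2\eta)d_u$, and after Step 1 it
takes $\otilde(\sqrt{\min(d_u,T)})$ queries to compute $\hat d_u$.
\end{itemize}
\end{definition}

\begin{theorem}[Core bound for \Tally]\label{thm:coretally}
Whp, $\Lambda$ is good. For every good $\Lambda$, the output of \Tally{} is whp
an $(\eps,\eps)$-estimate.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hdm}]
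Accuracy is given by Theorem~\ref{thm:coretally}. By Markov's inequality, it
suffices to bound the expected number of queries given that $\Lambda$ is good.
This conditioning at most doubles the expected total degree of $R_1$, and it
does not affect $R$. Note that $H\le T\le n$.

Step 1 makes $\otilde(r_1m/n)=\otilde(m/T)$ queries in expectation. For a
uniform vertex $v$, we have $\EX\sqrt{d_v}\le\sqrt{2m/n}$. So Step 3 makes
$\otilde(\sqrt{nm}/H)$ queries in expectation. Step 4 runs only when
$T=z^{4/3}$. There $\EX|Q|=O(prm/n)=\otilde(m/z^2)$, and each member of $Q$
takes $\otilde(\sqrt T)$ queries. The product is $\otilde(m/T)$.

Now suppose that no bounds are given, and let $h$ be the true index. Go through
the powers of two $g\le n$ in decreasing order. For each, sample
$\lceil\lambda n/g\rceil$ vertices, find their degrees with $\List$, and scale
up to estimate $N(g)$. Whp the error is at most $\eta\max(N(g),g)$. Stop when
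the estimate is at least $2g$, or when $g=1$. If $g>h$ then $N(g)<g$, and we do
not stop. If $g\le h/4$ then $N(g)\ge4g$, and we do. So we stop with
$h/8<g\le h$. Round $g$ takes $\otilde(m/g)$ queries in expectation, and the
rounds with $g>h/8$ sum to $\otilde(m/h)$. Finally run $\Tally(g,1)$, which
also has cost $\otilde(m/h)$.
\end{proof}

\subsection{The Standard Model}

Order the vertices by decreasing degree, breaking ties by name. The \emph{rank}
of a vertex is its position in this order. Two vertices can be compared once
their degrees are known, and every procedure below queries the degree of each
vertex it sees. We use three procedures to estimate $N(x)$.

The procedure \Full{} samples vertices until it has seen all $n$ of them, and
then knows the ccdh exactly. The procedure $\Head(x)$ samples vertices until
$\lambda$ of the samples have degree at least $x$. If this takes $t$ samples,
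it returns $n\lambda/t$. The third procedure is used only for $x\ge2/\eta$.

\paragraph{Procedure $\Tail(x)$.}
If $x\ge n$, return $0$. Otherwise let $r=\lceil\lambda n/x\rceil$.
\begin{enumerate}
\item Sample $r$ vertices and sort them by rank. The \emph{pivot} is the one in
position $\lceil(1-2\eta)xr/n\rceil$. Let $V'$ be the set of all vertices of
$G$ ranked after the pivot, and let $d'_u=|\Gamma(u)\cap V'|$.
\item Sample $r$ fresh vertices, and let $R$ consist of those in $V'$. If $R$
is empty, return $0$. Let $d_R=\sum_{v\in R}d_v$ and $\pi=\eta xr/(2nd_R)$.
\item Run up to $\lceil2\lambda/\pi\rceil$ trials. In a trial, pick $v\in R$
with probability $d_v/d_R$ and query a random neighbor $u$ of $v$. If $d_u<x$,
the trial fails. Otherwise it succeeds with probability
$\min\{1,\eta x/(2\hat d'_u)\}$. Here $\hat d'_u$ is $d_u$ times the fraction
of $\lambda$ random neighbors of $u$ that lie in $V'$, computed once and
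stored.
\item If the $\lambda$th success occurs at trial $t$, stop and return
$\lambda/(t\pi)$. If it never occurs, return $0$.
\end{enumerate}

\paragraph{Algorithm \Race.}
Let $x_i=(1+10\eta)^i$. For each $j\ge0$ with $x_{j\ell}\le2n$, the $j$th
\emph{block} is $\{x_{j\ell+1},\dots,x_{j\ell+\ell}\}$.
\begin{enumerate}
\item For each block, run the following in turn, one query at a time: one copy
of \Full, and for each $x$ in the block, one copy of $\Head(x)$ and (if
$x\ge2/\eta$) $\lambda$ copies of $\Tail(x)$. Stop when one of them finishes.
Its answer is the \emph{value} of the block. If \Full{} finishes first, the
value is $N(x_{j\ell+1})$.
\item For $d\le n$, let $\tN(d)$ be the value of a block contained in
$[d,(1+\eps)d]$. For $d>n$, let $\tN(d)=0$.
\end{enumerate}

\begin{theorem}[Core bound for \Tail]\label{thm:coretail}
Let $x\ge2/\eta$. Whp, $\Tail(x)$ returns a value in $(1\pm\eps)N(x)$. With
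probability at least $1/2$, its number of queries is
\[
\otilde\Big(\frac nx+\frac{M((1-3\eta)x)}{x\,(N(x)+1)}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sm}]
We have $(1+10\eta)^{2\ell}\le e^{\eps/2}\le1+\eps$. So $[d,(1+\eps)d]$
contains the first $2\ell$ thresholds above $d$, and hence a whole block. By
Corollary~\ref{cor:stop} and Theorem~\ref{thm:coretail}, whp no copy of any
procedure would return a wrong answer if run to completion. The value of each
block is then in $(1\pm\eps)N(x)$ for some $x$ in the block. This proves
accuracy.

There are $\otilde(1)$ blocks, with $\otilde(1)$ copies in each. It remains to
show that in each block, whp some copy finishes within $\otilde(\kappa_\eta)$
queries. Since $1\le N(\cdot)+1\le2^\ell$, the block contains an $x_i$ with
\begin{equation}\label{eq:flat}
N(x_{i-1})+1\le2\,(N(x_i)+1).
\end{equation}

Case 1: $h\le2/\eta$. Whp \Full{} finishes within $O(n\log n)=\otilde(n/h)$
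queries.

Case 2: $h>2/\eta$ and $x_{i-1}\le h$. By~\eqref{eq:flat},
$N(x_i)\ge(h-1)/2$. Whp $\Head(x_i)$ finishes within $\otilde(n/h)$ queries.

Case 3: $x_{i-1}>h>2/\eta$. Let $d=\lceil x_{i-1}/(1-\eta)\rceil$. Then
$h<d\le(1+2\eta)x_{i-1}\le x_i$. Also $(1-\eta)d\ge x_{i-1}$ and
$(1+\eta)d\le(1-3\eta)x_i$. Together with~\eqref{eq:flat}, this gives
\[
\frac n{x_i}+\frac{M((1-3\eta)x_i)}{x_i(N(x_i)+1)}
\le\frac nh+\frac{2M((1+\eta)d)}{d\,(N((1-\eta)d)+1)}\le2\kappa_\eta .
\]
Whp one of the $\lambda$ copies of $\Tail(x_i)$ finishes within
$\otilde(\kappa_\eta)$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The first statement follows from Theorem~\ref{thm:sm} and from
Theorem~\ref{thm:instance} at accuracy $\eta$. For the second, use also
Claim~\ref{clm:kappa}. The third follows from the last part of
Theorem~\ref{thm:hdm}, since then $m/h=O(n/h)=O(\kappa_\eps)$.
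\end{proof}

\section{Analysis of \Tally{} and \Tail{}}\label{sec:analysis}

\subsection{The core bound for \Tally}

\begin{claim}\label{clm:good}
Whp, $\Lambda$ is good.
\end{claim}
\begin{proof}
Whp all calls to $\Deg$ and $\List$ behave as in Corollary~\ref{cor:deg}. With
correct lists, $\tilde d_u$ equals a sum of independent terms in
$[0,T/\lambda]$ whose mean is $d_u$. So whp, for all $u$,
\[
|\tilde d_u-d_u|\le\eta\max(d_u,T/8).
\]
Thus every vertex of degree at least $T/2$ is heavy, and Step 2 calls $\Deg$
only on vertices of degree below $T/2$. Every heavy vertex has $d_u\ge T/8$. So
it has $\tilde d_u\in(1\pm\eta)d_u$ and $\hat d_u\in(1\pm2\eta)d_u$.
\end{proof}

Fix a good $\Lambda$ and an integer $d\ge1$. Write $N^+=N((1+\eps)d)$,
$N^-=N((1-\eps)d)$, and $\hN=|\{u:\hat d_u\ge d\}|$. Goodness gives
$N^+\le\hN\le N^-$. Let $F=H$ if $d\le H/2$, and $F=z^2/(2d)$ otherwise. The
next claim shows that an additive error of $\eps F$ is harmless.

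\begin{claim}\label{clm:sandwich}
If $|\tN(d)-\hN|\le\eps\max(\hN,F)$, then
$(1-\eps)N^+\le\tN(d)\le(1+\eps)N^-$.
\end{claim}
\begin{proof}
Since $\lceil(1\pm\eps)d\rceil\le2d$, Claim~\ref{clm:floor} shows that each of
$N^+$ and $N^-$ is either zero or at least $F$. The lower bound is trivial if
$N^+=0$. Otherwise $\hN\ge F$, and $\tN(d)\ge(1-\eps)\hN$. For the upper bound,
$\hN=0$ forces $\tN(d)=0$ by construction. Otherwise $N^-\ge\max(\hN,F)$, and
the bound follows.
\end{proof}

\begin{lemma}\label{lem:middle}
If $d\le T/2$, then whp $|\tN(d)-\hN|\le\eps\max(\hN,F)$.
\end{lemma}
\begin{proof}
If $d\le H/2$, then $\tN(d)$ is a sum of independent terms in $[0,F/\lambda]$
and has mean $\hN$. Theorem~\ref{thm:chernoff} applies directly.

Now let $H/2<d\le T/2$. We may assume $\hN>0$. Define
\[
\wgt(v)=\frac{\hat d_v}{d_v}\sum_{u\in\Gamma(v):\ \hat d_u\ge d}\frac1{\hat d_u}
\ \le\ \frac{2\hN}{d}.
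\]
Exchanging the order of summation,
\[
\sum_v\wgt(v)=\sum_{u:\ \hat d_u\ge d}\frac1{\hat d_u}
\sum_{v\in\Gamma(u)}\frac{\hat d_v}{d_v}\in(1\pm5\eta)\hN .
\]
This sum is the mean of $Y=(n/r)\sum_{v\in R}\wgt(v)$. The terms of $Y$ are
independent and at most $(H/\lambda)(2\hN/d)\le4\hN/\lambda$. So whp
$Y\in(1\pm7\eta)\hN$.

Fix such an $R$. Then $\tN(d)$ has mean $Y$. It is a sum of independent terms,
one for each repetition in Step 4, and each term is at most
$n/(rpd)\le z^2/(\lambda d)=2F/\lambda$. Apply Theorem~\ref{thm:chernoff} with
$\bar\mu=2\max(\hN,F)$. Whp $|\tN(d)-Y|\le2\eta\max(\hN,F)$. Since
$9\eta\le\eps$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coretally}]
The first statement is Claim~\ref{clm:good}. For the at most $n$ values
$d\le T/2$, combine Lemma~\ref{lem:middle}, Claim~\ref{clm:sandwich}, and a
union bound. For $d>T/2$, every vertex counted by $N^+$ is heavy and has
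$\hat d_u\ge d$. So $N^+\le\tN(d)\le\hN\le N^-$.
\end{proof}

\subsection{The core bound for \Tail}

The case $x\ge n$ is trivial, so let $2/\eta\le x<n$.

\begin{claim}\label{clm:pivot}
Whp, the rank $k$ of the pivot satisfies $(1-3\eta)x<k\le(1-\eta)x$.
\end{claim}
\begin{proof}
The number of samples of rank at most $(1-3\eta)x$ has mean at most
$(1-3\eta)xr/n$. The number of rank at most $(1-\eta)x$ has mean at least
$((1-\eta)x-1)r/n\ge(1-3\eta/2)xr/n$. As $xr/n\ge\lambda$, whp both counts are
within $\eta xr/(4n)$ of their means. The first count is then less than the
position of the pivot, and the second is at least that position.
\end{proof}

\begin{lemma}\label{lem:trial}
Fix a pivot as in Claim~\ref{clm:pivot}. Whp over $R$ and the values
$\hat d'_u$, the trials are independent with a common success probability in
$(1\pm3\eta)\pi N(x)$.
\end{lemma}
\begin{proof}
Regard all the values $\hat d'_u$ as drawn in advance. Let $d_u\ge x$. Then
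$d'_u\ge d_u-k\ge\eta d_u\ge\eta x$, so whp $\hat d'_u\in(1\pm\eta)d'_u$. In
particular $\eta x/(2\hat d'_u)\le1$. The number $R_u$ of members of $R$
adjacent to $u$ is binomial with mean $rd'_u/n\ge\eta\lambda$. So whp
$R_u\in(1\pm\eta)rd'_u/n$. A trial reaches $u$ and succeeds with probability
\[
\frac{R_u}{d_R}\cdot\frac{\eta x}{2\hat d'_u}\in(1\pm3\eta)\pi .
\]
Now sum over the $N(x)$ choices of $u$. The same bound on $R_u$ shows that whp
$R$ is nonempty unless $N(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coretail}]
If $N(x)=0$, no trial succeeds and the answer is $0$. If $N(x)\ge1$, apply
Lemma~\ref{lem:trial} and Corollary~\ref{cor:stop}. Whp the $\lambda$th success
occurs within $2\lambda/(\pi N(x))$ trials, and the answer is in
$(1\pm5\eta)N(x)$. In both cases there are at most
$1+4\lambda/(\pi(N(x)+1))$ trials, each making $O(\lambda)$ queries.

Given the pivot, $\EX d_R=(r/n)M(k)\le(r/n)M((1-3\eta)x)$. By Markov's
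inequality, with probability at least $2/3$, either $R$ is empty or
$1/\pi\le6M((1-3\eta)x)/(\eta x)$. Steps 1 and 2 make $O(r)=\otilde(n/x)$
queries.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Say that $G'$ \emph{outweighs} $G$ if $N_{G'}((1+\eps)d)>2N_G((1-\eps)d)$ for
some integer $d\ge1$. Since $(1+\eps)/(1-\eps)<2$, no sequence is then an
$(\eps,\eps)$-estimate for both graphs.

\subsection{A lower bound for every graph}

\begin{definition}
Let $S_1,\dots,S_k$ be disjoint sets of vertices, with union $S$. The
\emph{merged graph} $G^S$ is built as follows. Choose a vertex $w_j$ in each
nonempty $S_j$. For each $j$, and each $v\in\Gamma(S_j)\setminus S$ that is not
adjacent to $w_j$, replace one edge from $v$ to $S_j$ by the edge $vw_j$. Then
add all missing edges inside $S$.
\end{definition}

The merged graph is simple and has no isolated vertex. It has at most $|S|^2/2$
more edges than $G$. A vertex outside $S$ keeps its degree and its neighbors
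outside $S$. The vertex $w_j$ gets degree at least $|\Gamma(S_j)|-1$.

\begin{lemma}\label{lem:hide}
Let $S_1,\dots,S_k$ be random, with $\Pr[v\in S]\le\sigma$ for all $v$. Suppose
that $G^S$ outweighs $G$ with probability at least $9/10$. An SM algorithm that
is valid on $G$ and on every possible $G^S$ has cost $\Omega(1/\sigma)$ on $G$.
\end{lemma}
\begin{proof}
Let $q$ be the cost on $G$. Run the algorithm on $G$, independently of the
sets. By the properties above, a run on $G^S$ can be coupled with this run so
that they agree until the run on $G$ receives a vertex of $S$. This happens in
the first $q$ queries with probability at most $q\sigma$.

At least one of five events must occur: $S$ is met in the first $q$ queries,
the run on $G$ is longer than $q$, the graph $G^S$ does not outweigh $G$, the
first run errs, or the second run errs. Hence
$1\le q\sigma+\frac1{10}+\frac1{10}+\frac13+\frac13$.
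\end{proof}

The next lemma is where the trimmed degree sum appears.

\begin{lemma}\label{lem:cover}
Let $d\ge1$, $D=(1+\eps)d$, and $N_0=N((1-\eps)d)$. Suppose that
$M(D)\ge2n(N_0+1)$ and $s=600D/M(D)\le1$. If $S'$ contains each vertex
independently with probability $s$, then $\Pr[|\Gamma(S')|>D+1]\ge0.99$.
\end{lemma}
\begin{proof}
Call a vertex \emph{small} if its degree is below $(1-\eps)d$. All but $N_0$
vertices are small. Draw independent uniform vertices, and let $X$ be the union
of the neighborhoods of the small vertices drawn so far. While $|X|\le D+1$,
the next draw increases $|X|$ in expectation by
\[
\frac1n\sum_{v\notin X}|\{u\in\Gamma(v):u\text{ small}\}|
\ge\frac{M(D+1)-nN_0}{n}\ge\frac{M(D)-n(N_0+1)}{n}\ge\frac{M(D)}{2n}.
\]
A draw adds at most $D$ vertices. So when $|X|$ first exceeds $D+1$, it is at
most $3D$. By optional stopping, the expected number of draws until then is at
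most $6Dn/M(D)$.

Make the draws at the times of a Poisson process of rate $n$. The expected time
until $|X|>D+1$ is at most $6D/M(D)=s/100$. So this happens by time $s$ with
probability at least $0.99$. Each vertex is drawn by time $s$ independently
with probability $1-e^{-s}\le s$, so the drawn set can be coupled to lie
inside~$S'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Costs are at least $1$, so we may ignore any term of $\kappa_\eps$ that is
$O(1)$.

For the term $n/h$, assume $4h\le n$. Let $S$ be a uniform set of $4h$
vertices, split into singletons. Then $N_{G^S}(2.5h)\ge4h$ and
$N_G(1.5h)\le h$. So $G^S$ outweighs $G$ at $d=2h$, and Lemma~\ref{lem:hide}
gives cost $\Omega(n/h)$.

Now fix $d>h$, and define $D,N_0,s$ as in Lemma~\ref{lem:cover}. We must show
that the cost is $\Omega(M(D)/(d(N_0+1)))$. If $M(D)<2n(N_0+1)$, this term is
at most $2n/h$ and we are done. Otherwise let $k=4(N_0+1)$. If $ks>1$, the term
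is $O(1)$. So assume $ks\le1$.

Independently, put each vertex in $S_j$ with probability $s$ for each $j\le k$,
and in no set with probability $1-ks$. By Lemma~\ref{lem:cover} and Markov's
inequality, with probability at least $0.98$, at least $k/2$ of the sets have
$|\Gamma(S_j)|>D+1$. In that case $N_{G^S}(D)\ge k/2>2N_0$. Apply
Lemma~\ref{lem:hide} with $\sigma=ks=O(d(N_0+1)/M(D))$.
\end{proof}

\subsection{Lower bounds with known indices}

Fix an admissible tuple $(n,m,h,z)$, and note that $C\le h\le n/C$. In the rest
of the paper, algorithms are valid on $\mathcal G=\mathcal G(n,m,h,z)$, and
cost means the maximum cost over $\mathcal G$.

We enforce the promise with a fixed gadget. Let $Z=2^J$ be the least power of
two that is at least $z^2$. The \emph{anchor} is the disjoint union of a clique
on $h+1$ vertices and, for each $0\le j\le J$, of $2Z/2^j$ stars with $2^j$
leaves. Any graph with the anchor as a subgraph has $h$-index at least $h$. It
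also has $N(d)\ge Z/d$ for all $d\le Z$, so its $z$-index is at least $z$. By
admissibility, the anchor has at most $n/10$ vertices and $m/10$ edges.

Each graph below is the disjoint union of the anchor, a \emph{core}, and a
cycle on the remaining vertices. The core has at most $n/2$ vertices and $m/2$
edges, and no isolated vertex. Such a graph is in $\mathcal G$, even after
$m/10$ more edges are added. For $x>h$,
\begin{equation}\label{eq:anchor}
\text{at most $8z^2/x$ vertices outside the core have degree at least $x$.}
\end{equation}

\begin{lemma}\label{lem:smlower}
In the SM, the cost is $\Omega(n/h+m/z^2)$.
\end{lemma}
\begin{proof}
Let the core of $G$ consist of $3t$ cliques on $h+1$ vertices, where
$t=\lfloor m/(30h^2)\rfloor\ge13$. It has at most $m/(5h)\le n/5$ vertices and
at most $m/10$ edges. By~\eqref{eq:anchor}, $N_G(1.5h)<6z^2/h\le6h$. We apply
Lemma~\ref{lem:hide} twice, with $d=2h$. Both times $|S|=O(h)$ and no edge of
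the anchor is removed, so $G^S\in\mathcal G$.

First let $S$ be a uniform set of $13h$ vertices, split into singletons. Then
$N_{G^S}(2.5h)\ge13h$, which gives $\Omega(n/h)$.

Next partition the core into $t(h+1)$ triples, each meeting three different
cliques. Let $S_1,\dots,S_k$ be a uniform choice of
$k=\lceil12z^2/h\rceil\le13z^2/h$ distinct triples. Each $w_j$ gets degree at
least $3h-1\ge2.5h$, so $G^S$ outweighs $G$. Here
$\sigma=k/(t(h+1))=O(z^2/m)$.
\end{proof}

\begin{lemma}\label{lem:headlower}
In the HDM, the cost is $\Omega(\sqrt{nm}/h)$.
\end{lemma}
\begin{proof}
Let $s=\lfloor m/n\rfloor$, so $C\le s\le h$. The core of $G$ consists of
$t=\lfloor n/(2s)\rfloor$ cliques on $s$ vertices, and the names of its
vertices are permuted at random. Let $S$ be the union of $k=\lceil13h/s\rceil$
of these cliques, chosen at random. Let $G'$ be $G$ with $S$ completed to a
single clique. As $13h\le|S|\le14h$, the graph $G'$ is in $\mathcal G$ and
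outweighs $G$ at $d=2h$.

Condition on the set of names in $S$ and on the graph outside $S$. A query is
answered inside $S$ with the same probability in both graphs, and answers
outside $S$ have the same law. Consider an answer inside $S$, after $i$
vertices of $S$ have been seen. In either graph, it repeats one of them with
probability at most $i/(s-1)$. If it does not, then by symmetry it is uniform
over the unseen names of $S$. So the two runs can be coupled to agree until one
of them has a repeat in $S$. They separate within the first
$\lfloor\sqrt s/10\rfloor$ answers in $S$ with probability at most
$(s/100)/(s-1)\le1/50$.

Let $q$ be the cost. The run on $G$ is independent of the choice of the $k$
cliques. So in expectation at most $qk/t$ of its first $q$ answers lie in $S$.
By Markov's inequality and the counting in Lemma~\ref{lem:hide},
\[
1\le\frac{10qk}{t\sqrt s}+\frac1{50}+\frac1{10}+\frac23 .
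\]
Hence $q=\Omega(t\sqrt s/k)=\Omega(\sqrt{nm}/h)$.
\end{proof}

\subsection{Why the exponent $4/3$ is necessary}

Let $T=\max(h,z^{4/3})$ and $L=\lceil\sqrt{\log_2n}\,\rceil$. We now prove the
remaining bound, $2^{-O(L)}m/T$.

\paragraph{The construction.}
Set
\[
D=\Big\lceil\frac{T+60\ln n}{L}\Big\rceil,\quad
w=\Big\lfloor\frac n4\Big\rfloor,\quad
b=2\Big\lfloor\frac m{4n}\Big\rfloor,\quad
K=\Big\lfloor\frac m{100LD}\Big\rfloor,\quad
\nu=100\Big(\frac{z^2}{LD}+1\Big).
\]
Admissibility and $z^2\le T^{3/2}$ give
\begin{equation}\label{eq:params}
3LD\le w,\qquad b\le \frac h2,\qquad bw\le \frac m8,\qquad
\frac m{200LD}\le K\le\frac n{100},\qquad \nu\le200\sqrt{LD}.
\end{equation}

Let $\beta_j=\prod_{i\ne j}\frac{3L-i}{j-i}$, where $i$ and $j$ range over
$\{1,\dots,L\}$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
f(3LD)=\sum_{j=1}^L\beta_jf(jD)
\quad\text{for every polynomial $f$ of degree less than $L$.}
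\end{equation}
In particular $\sum_j\beta_j=1$. Put $A=1+\sum_j|\beta_j|$. From
$|\beta_j|\le(3L)^{L-1}/((j-1)!\,(L-j)!)$ we get
$A\le1+(6L)^{L-1}/(L-1)!=2^{O(L)}$.

Let $\alpha=\nu/K$. We may assume that $\alpha LA\le1$. Otherwise
$K<\nu LA\le2^{O(L)}\sqrt n$, so $m/T\le2^{O(L)}\sqrt n$. The desired bound
then follows from Lemma~\ref{lem:headlower}, because $\sqrt{nm}/h\ge\sqrt n$.

Let $\mu_0$ be uniform on $\{D,2D,\dots,LD\}$. With $\delta_x$ the point mass
at $x$, let
\[
\mu_1=\mu_0+\alpha\Big(\delta_{3LD}-\sum_{j=1}^L\beta_j\delta_{jD}\Big).
\]
Then $\mu_1$ is a probability distribution, and $\mu_1\ge(1-\alpha LA)\mu_0$
pointwise.

The core consists of a set $W$ of $w$ vertices, which carries a fixed
$b$-regular graph, and a set of $K$ \emph{hubs}. In \emph{world}
$i\in\{0,1\}$, each hub $u$ independently draws a size $c_u$ from $\mu_i$. It
is then joined to a uniform $c_u$-subset of $W$. By~\eqref{eq:params}, the
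resulting graph is always in $\mathcal G$.

\begin{claim}\label{clm:test}
If an algorithm has cost at most $q$, then its first $q$ queries identify the
world with probability more than $0.55$, in each world.
\end{claim}
\begin{proof}
In world 0, the expected number of hubs adjacent to a given vertex of $W$ is at
most $KLD/w\le h/20$. Recall that $b\le h/2$ and $LD\ge h+60\ln n$. By
Theorem~\ref{thm:chernoff}, with probability at least $0.99$ all core degrees
are at most $LD$. Then $N(1.5LD)<\nu/4$ by~\eqref{eq:anchor}.

In world 1, the number of hubs of degree $3LD$ is binomial with mean
$\nu\ge100$. So $N(2.5LD)\ge\nu/2$ with probability at least $0.99$.

On these events, a correct value of $\tN(2LD)$ is below $\nu/3$ in world 0 and
above $\nu/3$ in world 1. This test succeeds within $q$ queries with
probability at least $\frac23-\frac1{10}-\frac1{100}$.
\end{proof}

Let $\theta=2^{-c_1L}$ for a large constant $c_1$, and let
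$q=\lfloor\theta bw/(LD)\rfloor\le w/2$. We show that $q$ queries do not
suffice for such a test.

\paragraph{Separating the hubs.}
A neighbor query at a vertex $x\in W$ depends on all the hubs. We implement it
by \emph{probes}, each of which reveals whether $x$ is adjacent to one hub. For
each of the $q$ rounds, draw in advance a uniform ordering of the hubs together
with $b$ placeholders. To answer a neighbor query at $x$, scan the ordering of
the current round. At a hub, probe its adjacency to $x$ unless this is already
known, and return the hub if it is adjacent. At the $j$th placeholder, return
the $j$th neighbor of $x$ inside $W$. The answer is a uniform neighbor of $x$.

Let $\omega$ consist of these orderings, the coins of the algorithm, the
answers to vertex queries, and the coins for neighbor queries outside the core.
It is independent of the graph and has the same law in both worlds. The
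\emph{transcript} consists of $\omega$, the results of all probes, and the
answers to all neighbor queries at hubs. It determines the run.

For a hub $u$, define the following at the end of the run.
\begin{itemize}
\item $a_u$ and $r_u$ are the numbers of positive and negative probes of $u$.
\item $s_u$ is the number of neighbor queries at $u$.
\item $t_u$ is the number of known neighbors of $u$.
\item $X_u$ is the number of orderings in which $u$ precedes all placeholders.
\end{itemize}
The variable $X_u$ is binomial with parameters $q$ and $1/(b+1)$, and
$a_u+r_u\le X_u$. A round reveals at most one new edge at a hub, so
$\sum_ut_u\le q$.

Write $(c)_t=c(c-1)\cdots(c-t+1)$. Given $\omega$, a transcript consistent with
the algorithm has probability $\prod_u\EX_{c\sim\mu_i}[P_u(c)]$ in world $i$,
where
\[
P_u(c)=\frac{(c)_{t_u}(w-c)_{r_u}}{(w)_{t_u+r_u}}\cdot c^{-s_u}.
\]
Indeed, the fraction is the probability that a uniform $c$-subset of $W$
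contains the known neighbors and avoids the known non-neighbors. Each neighbor
query at $u$ then gives its recorded answer with probability $1/c$.

Let $\rho_u=\EX_{\mu_1}[P_u]/\EX_{\mu_0}[P_u]$, and let $\EX_0$ denote
expectation in world 0. The total variation distance between the transcripts in
the two worlds is
\begin{equation}\label{eq:tv}
\EX_0\Big(1-\prod_u\rho_u\Big)_+\le\EX_0\sum_u(1-\rho_u)_+ .
\end{equation}

\paragraph{The contribution of one hub.}
Put $p=3LD/w$, $y=w/(2LD)\ge1$, and $B=4L3^LA=2^{O(L)}$. Let $I_u=1$ if
$t_u>\sqrt D$, or $X_u>y$, or some neighbor query at $u$ returned an already
known neighbor. Otherwise let $I_u=0$. Let
\[
\xi_u=\binom{r_u}{L-a_u}p^{L-a_u}\ \text{ if }a_u<L,
\qquad \xi_u=1\ \text{ if }a_u\ge L.
\]

\begin{lemma}\label{lem:onehub}
For every hub, $(1-\rho_u)_+\le\alpha B\,(I_u+t_u/\sqrt D+\xi_u)$.
\end{lemma}
\begin{proof}
We always have $1-\rho_u\le\alpha LA\le\alpha B$. So assume $I_u=0$ and
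$a_u<L$, and drop the subscripts. Then $t=a+s$. Up to a factor independent of
$c$, the function $P_u(c)$ equals
\[
g(c)=c^a\,\psi(c)\,\phi(c),\qquad
\psi(c)=\frac{(c)_t}{c^t},\qquad \phi(c)=\frac{(w-c)_r}{(w)_r}.
\]
For $c\ge D$ we have $1\ge\psi(c)\ge1-t^2/(2D)\ge1/2$. The value $\phi(c)$ is
the probability that a uniform $c$-subset avoids $r$ given vertices. As
$r\le y$, we get $\phi(LD)\ge1-rLD/w\ge1/2$. Therefore
\[
\EX_{\mu_0}[g]\ge g(LD)/L\ge(LD)^a/(4L).
\]

Truncating the inclusion--exclusion formula for $\phi$ gives the polynomial
\[
f(c)=c^a\sum_{i<L-a}(-1)^i\binom ri\frac{(c)_i}{(w)_i},
\]
which has degree less than $L$. By the Bonferroni inequalities, the sum differs
from $\phi(c)$ by at most $\binom r{L-a}(c/w)^{L-a}$. So for integers
$D\le c\le3LD$,
\[
|g(c)-f(c)|\le(3LD)^a\,(t^2/D+\xi)\le(3LD)^a\,(t/\sqrt D+\xi).
\]
By~\eqref{eq:lagrange}, $f$ has the same mean under $\mu_0$ and $\mu_1$. Hence
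\[
|\EX_{\mu_1}[g]-\EX_{\mu_0}[g]|\le\alpha A\,(3LD)^a\,(t/\sqrt D+\xi).
\]
Divide by the lower bound on $\EX_{\mu_0}[g]$.
\end{proof}

\begin{lemma}\label{lem:sums}
We have $\EX_0\sum_uI_u\le2q/\sqrt D+K(2e\theta)^y$. For every hub,
$\EX_0\,\xi_u\le(6\theta)^L$.
\end{lemma}
\begin{proof}
At most $q/\sqrt D$ hubs have $t_u>\sqrt D$. A neighbor query at a hub with at
most $\sqrt D$ known neighbors returns one of them with probability at most
$1/\sqrt D$. So in expectation at most $q/\sqrt D$ of the other hubs have such
a repeat. Finally $\EX X_u\le q/b\le2\theta y$, so
$\Pr[X_u>y]\le(2e\theta)^y$.

For the second bound, condition on $\omega$, which fixes $X=X_u$. Given $c_u$
and the history, $\Gamma(u)$ is uniform among the $c_u$-subsets consistent with
what is known. The adjacency of at most $q$ vertices to $u$ is known. So in
world 0, each probe of $u$ is positive with conditional probability at most
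$LD/(w-q)\le p$. There are at most $X$ probes, and hence
$\Pr[a_u\ge a\mid\omega]\le\binom Xap^a$. Using $r_u\le X-a_u$,
\[
\EX_0[\xi_u\mid\omega]\le\sum_{a=0}^{\min(L,X)}\binom Xa\binom{X-a}{L-a}p^L
=\binom XL(2p)^L .
\]
To finish, note that $\EX\binom XL=\binom qL(b+1)^{-L}\le(q/b)^L$ and
$2pq/b\le6\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:promise}]
Lemmas~\ref{lem:smlower} and~\ref{lem:headlower} give the SM bound and the
first HDM term. For the second term, combine~\eqref{eq:tv} with
Lemmas~\ref{lem:onehub} and~\ref{lem:sums}, and recall that $\alpha K=\nu$. The
distance between the transcripts is at most
\[
B\Big(\frac{3\nu q}{K\sqrt D}+\nu(2e\theta)^y+\nu(6\theta)^L\Big).
\]
We bound the three terms in the parentheses. By~\eqref{eq:params},
$q/K\le25\theta$ and $\nu/\sqrt D\le200\sqrt L$, so the first is
$O(\sqrt L\,\theta)$. Since $z^2\le n$, we have $\nu=O(y)$, and as $y\ge1$ the
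second is $O(\theta)$. Since $\nu\le200\sqrt n\le200\cdot2^{L^2}$, the third is
at most $200(6\cdot2^L\theta)^L=O(2^L\theta)$.

The distance is therefore at most $2^{O(L)}\theta$, which is below $0.1$ when
$c_1$ is large. By Claim~\ref{clm:test}, the cost exceeds $q$. Since
$bw=\Omega(m)$ and $LD=O(T\log n)$, the cost is at least
$\theta bw/(LD)\ge2^{-O(L)}m/T$.
\end{proof}

\end{document}
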